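# Minority Game with a small cutoff: an exact mean-field solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the minority game with real histories and quenched random strategies when a small cutoff favours one side, which wins whenever $N_1-N_0<\delta N$. Let $H=2^m$ be large, and let the fraction $\rho$ of ones in the initial history be bounded away from zero. Put $\delta_c=\kappa/\sqrt{\rho H}$, where $\kappa$ depends only on the number of strategies per agent. Suppose that $\delta/\delta_c\in(0,1)$ is fixed and that agents settle ties in a fixed order. Then order $H\ln H$ agents are necessary and sufficient for the game to reproduce, with high probability and at all times, the outcomes of the whole pool of strategies. We find this trajectory explicitly and obtain $\sigma^2\sim\kappa^2N^2/(2\rho H)$. Thus the initial history is never forgotten. For two strategies the formula also holds with random tie-breaking, in a smaller range of $\delta$ and for $N\ge CH^2$. For the whole pool, the efficient phase extends at least to $(1-o(1))\delta_c$ with real histories, but ends at $(1+o(1))\kappa/\sqrt H$ with random ones. The symmetric game, $\delta=0$, is not covered.

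## I. Introduction

In the minority game (MG) of Challet and Zhang [1], $N$ agents repeatedly choose between sides 0 and 1, and the less crowded side wins. The public information is the *history* $k\in\{0,1\}^m$, which lists the last $m$ winning sides $\chi$. There are $H=2^m$ histories.

A *strategy* is a table $r\in\{-1,1\}^H$, where the bid $r(k)=1$ means "choose side 1 after $k$". Each agent draws $s\ge2$ strategies once and for all, independently and uniformly. Every strategy starts with no points and earns one for each correct prediction, and each agent plays her best strategy. If several are best, she takes either the first in her list (*fixed ties*, as in [5]) or one at random (*random ties*).

Let $A_t=N_1-N_0$ be the difference between the populations of the two sides at step $t$. The quantity of interest is

$$\sigma^2=\lim_{T\to\infty}\frac1T\sum_{t<T}A_t^2 .\tag{1}$$

When $z=H/N$ is small, simulations show a period-two dynamics: each even occurrence of a history reverses the outcome of the preceding one [2]. Caridi and Ceva [3] used it to compute $\sigma$ by means of two replacements. They replaced the agents' strategies by the whole pool, and the time average by an ensemble average. Acosta et al. [4] proved that the pool obeys the period-two dynamics exactly. For $s=2$ and histories drawn at random, as proposed in [6], they obtained $\sigma^2\approx N^2/(\pi H)$. With real histories, simulations give a larger value [7], and the trajectories resemble Eulerian circuits of the de Bruijn graph [5,8].

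The first replacement has a basic difficulty. At an odd occurrence of a history the pool is exactly balanced. The sampling error therefore affects the outcome, however large $N$ may be.

We remove this degeneracy with a cutoff $\delta>0$:

$$\chi_t=1\ \text{ if }A_t<\delta N,\qquad \chi_t=0\ \text{ otherwise}.\tag{2}$$

This is the binary El Farol game of [9], studied numerically and for small $m$ in [9,10]. Equivalently, it is the MG with $\delta N$ additional agents who always choose side 0.

For cutoffs of order $H^{-1/2}$ we decide the validity of both replacements. With fixed ties, the first becomes exact for all times once $N$ is of order $H\ln H$. The second fails in general, because the time average depends on the initial history. Dependence on initial *scores* is well known [11], but here all scores start at zero.

Some ingredients come from earlier work. A walk that alternates between the exits of each vertex is known to lock into an Eulerian circuit [12,13]. Its division into excursions, and the least action argument used below, are standard for rotor walks [14]. For the initial history $0\ldots0$ our circuit is Martin's prefer-one sequence, and joining necklaces is a classical way to build such sequences [15]. To obtain $\sigma$ one also needs the table of scores along the circuit, which we determine for every initial history.

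In Sec. II we find the trajectory of the pool. In Sec. III we transfer it to the $N$-agent game and calculate $\sigma$. Section IV concerns the end of the efficient phase, and the longer proofs are in the Appendix. Limits are taken as $m\to\infty$, with $s$ and $\varepsilon>0$ fixed.

## II. The space of visited states

The de Bruijn graph has the histories as vertices and the words $u\in\{0,1\}^{m+1}$ as edges. An edge goes from its first $m$ letters to its last $m$ letters. The game is a walk on this graph, starting at the initial history $k_0$. Let $f_t(u)$ count the traversals of $u$ before step $t$, and put

$$a_t(k)=f_t(k1)-f_t(k0).$$

A strategy $r$ has $(t+r\cdot a_t)/2$ points, so the state of the game is the pair $(a,k)$. As in [3], we call the nonzero entries of $a$ *arrows* and denote their number by $n$.

Let $G(a,k)$ be the mean bid of an agent with randomly drawn strategies. This is $A/N$ for the whole pool, and it is the same for both tie rules. We show in the Appendix that, if all entries of $a$ are $0$ or $\pm1$,

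$$G(a,k)=a(k)\,g(n),\qquad g\text{ nonincreasing},\qquad g(n)\sim\kappa/\sqrt n .\tag{3}$$

Here $\kappa$ is the expected maximum of $s$ independent standard normal variables. For $s=2$ it equals $\pi^{-1/2}$.

Starting from $a=0$, and as long as $\delta\le g(n)$, the pool therefore has $a\in\{0,1\}^H$ and follows the rule

$$\chi=1-a(k).\tag{4}$$

The successive outcomes after each history are $1,0,1,0,\ldots$. In the rest of this section we solve (4).

A *circulation* is a function $f$ on the edges whose inflow and outflow agree at every vertex. Its *differences* are the numbers $f(k1)-f(k0)$. A *necklace* is the set of cyclic rotations of a word of length $m+1$. Each necklace is a cycle of the graph, so any function that is constant on necklaces is a circulation. We write $|u|$ for the number of ones in $u$.

**Lemma 1.** *An integer circulation with differences in $\{0,1\}$ is constant on necklaces. Consequently, changing any one letter of $u$ from 0 to 1 raises $f(u)$ by 0 or 1.*

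*Proof.* Put $a(k)=f(k1)-f(k0)$ and $b(k)=f(1k)-f(0k)$, and let $\nu(k)$ be the flow through $k$.

Conservation of flow makes $\sum_u f(u)u_i$ independent of the position $i$. Comparing the first and last positions gives $\sum a=\sum b$. Next, group the edges by their initial vertex and then by their final vertex:

$$\sum_k(\nu^2+a^2)=2\sum_u f(u)^2=\sum_k(\nu^2+b^2).$$

Hence $\sum b(b-1)=\sum a(a-1)=0$. Since $b$ takes integer values, $b(k)\in\{0,1\}$ for every $k$. Both $a(k)$ and $b(k)$ have the parity of $\nu(k)$, so they are equal. Thus $f(xk)=f(kx)$ for $x=0,1$. For the last assertion, rotate the changed letter to the last position. ∎

Let $\ell=|k_0|$ and $\rho=\ell/m$. Define

$$d(u)=\min_{w}\ \#\{i:\ w_i=1,\ u_i=0\},\tag{5}$$

where $w$ runs over the rotations of the word $k_00$. This is the number of ones of the initial history that $u$ misses in the best cyclic alignment. For later use we allow the counts to start from a nonzero value.

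**Proposition 1.** *Let $f_0$ be an integer circulation with differences in $\{0,1\}$ that vanishes on both edges leaving $k_0$. Run (4) from $k_0$, adding the traversed edges to $f_0$. The walk returns to $k_0$ infinitely often, and at its $2J$-th return the counts are*

$$F_J=\max(f_0,\ J-d).\tag{6}$$

*Proof.* Both $f_0$ and $J-d$ are constant on necklaces and have differences in $\{0,1\}$. The same is true of $F_J$, which equals $J$ on both edges leaving $k_0$.

Under (4), an outflow $\nu$ is divided into $\lceil\nu/2\rceil$ on the edge $k1$ and $\lfloor\nu/2\rfloor$ on the edge $k0$. The outflow of $F_J$ is divided in the same way. A step therefore preserves $f\le F_J$ whenever the outflow at the current vertex is still smaller than that of $F_J$. At $k\ne k_0$ this is automatic, because the outflow at the current vertex is one less than the inflow. At $k_0$ it holds until $2J$ departures have been made. So the $2J$-th return does occur, and $f\le F_J$ at that time.

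At that time $f$ is a circulation with $f(k_00)=J$. Any $u$ is obtained from a rotation of $k_00$ by changing $d(u)$ ones to zeros and some zeros to ones. Lemma 1 gives $f(u)\ge J-d(u)$. Since also $f\ge f_0$, we get (6). ∎

In the game $f_0=0$. Call the stretch between returns $2J$ and $2J+2$ an *excursion*. By (6), an excursion uses each edge at most once. Since $d\le\ell$, for $J\ge\ell$ it uses each edge exactly once and restores the state.

After at most $2mH$ steps the game is therefore on a cycle of period $2H$, and its outcomes form a de Bruijn sequence of order $m+1$. At the start of each period,

$$a(k)=d(k0)-d(k1).\tag{7}$$

In this sense the scores hold a permanent record of $k_0$. Let $n^*$ be the number of arrows in (7).

**Proposition 2.** *Let $\eta=\sqrt{(\ln m)/m}$. Uniformly in $k_0$, the walk (4) started from $a=0$ has the following properties.*

*(a) At all times $n_t\le(\rho+O(\eta))H$, and on the cycle $n_t=(\rho+O(\eta))H$.*

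*(b) On the cycle, $\chi_t=\chi_{t-m-1}$ for all but a fraction $(2+o(1))/m$ of the steps.*

The proof is in the Appendix. Every strategy of memory $m$ predicts exactly half of the outcomes in a period. By (b), a player who merely copies the outcome of $m+1$ steps ago predicts almost all of them.

## III. The standard deviation

We now return to $N$ agents with quenched strategies. Put

$$\delta_c=\frac{\kappa}{\sqrt{\rho H}},\qquad \Delta=\min(\delta,\ \delta_c-\delta).$$

**Theorem 1.** *Assume fixed ties, $\rho\ge\varepsilon$, and $0<\delta\le(1-\varepsilon)\delta_c$.*

*(a) If $N\Delta^2\ge(2+\varepsilon)\ln H$, then with probability $1-o(1)$ the game follows (4) at all times, and*

$$\frac{\sigma^2}{N}=(1+o(1))\,\frac{\kappa^2}{2\rho z}.\tag{8}$$

*(b) If $N\delta^2\le(2-\varepsilon)\ln H$, the probability that the game follows (4) at all times is $o(1)$.*

When $\delta/\delta_c$ is fixed, the required sample thus has size of order $H\ln H$. When $\delta\le\delta_c/2$, the threshold is sharp and lies at $N=2\delta^{-2}\ln H$.

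*Proof.* (a) The trajectory (4) does not depend on the strategies, and it contains at most $2(m+1)H$ distinct states. In each of them $G$ equals $0$ or $g(n_t)$. By (3) and Proposition 2, $g(n_t)\ge(1-o(1))\delta_c$. So $G$ lies on the side of $\delta$ prescribed by (4), at distance at least $(1-o(1))\Delta$.

In a given state, $A$ is a sum of $N$ independent signs of mean $G$. By Hoeffding's inequality [16], the probability that $A/N$ lies on the wrong side of $\delta$ in at least one of these states is at most

$$2(m+1)H\,\exp\!\big[-(1-o(1))N\Delta^2/2\big]=o(1).$$

Outside this event, induction on $t$ shows that the game follows (4) forever.

On the cycle, exactly half of the steps have $a(k)=1$. By (3) and Proposition 2, the average of $(NG)^2$ over the cycle is

$$(1+o(1))\,\frac{\kappa^2N^2}{2\rho H}.\tag{9}$$

This is at least a constant times $N\ln H$. The average of $(A-NG)^2$ over the states of the cycle has expectation at most $N$. By Markov's inequality it is at most $N\sqrt{\ln H}$ with probability $1-o(1)$. The triangle inequality gives (8).

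(b) The trajectory (4) visits all $H$ histories. Before the first occurrence of $k$, the entries $r(k)$ have affected neither the scores nor the bids. Given the past, the $N$ bids at that occurrence are therefore independent fair signs. The probability in question is at most $(1-q)^H$, where $q$ is the probability that $N$ fair signs add up to at least $\delta N$. Since $\delta\to0$, Stirling's formula gives

$$q\ge\frac{c}{1+\delta\sqrt N}\,\exp\!\big[-(1+o(1))N\delta^2/2\big]\ge H^{-1+\varepsilon/3}.$$

Hence $(1-q)^H\to0$. ∎

We can now compare time and ensemble averages. Consider any ensemble in which $a\in\{0,\pm1\}^H$, the history is uniform and independent of $a$, and $n\to\infty$ in probability. Its mean of $(NG)^2$ is

$$\frac{N^2}{H}\,E\big[n\,g(n)^2\big]\sim\frac{\kappa^2N^2}{H}.\tag{10}$$

This includes the uniform ensemble of [3] and the random-history ensemble of [4]. The true value (8) is $1/(2\rho)$ times (10). The reason is that the current history carries an arrow half of the time, while the fraction of all histories that carry one is $\rho$.

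A uniformly drawn initial history has $\rho\to1/2$ in probability. For $s=2$ the formula $\sigma^2/N\sim1/(\pi z)$ is then correct for the quenched game with real histories. With the same number of agents and zero initial scores, the history $1\ldots1$ gives half of this value. Histories with small $\rho$ give arbitrarily large multiples of it.

With random ties the game can leave its cycle, because over an infinite time the undecided agents will occasionally act together. For smaller cutoffs and larger populations it always comes back.

**Theorem 2.** *Assume random ties, $s=2$, $\rho\ge\varepsilon$, and $\delta=\lambda/\sqrt{\pi H}$ with $0<\lambda<1/2$ fixed. There is a constant $C(\lambda)$ such that the following holds if $N\ge C(\lambda)H^2$. With probability $1-o(1)$ over the strategies, the limit (1) almost surely exists and satisfies (8).*

The proof is in the Appendix.

## IV. The end of the efficient phase

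In this section we consider the whole pool, so that $\chi=1$ exactly when $G(a,k)<\delta$. We call a trajectory *efficient* if $a_t/t\to0$, that is, if no history favours either outcome in the long run.

Besides binary strategies we allow continuous ones, as in [17]. Their entries are independent standard normal variables, and $A$ is the sum of the bids. For these *Gaussian* strategies, $G(a,k)=\kappa\,a(k)/\|a\|_2$ when $a\ne0$, and (3) still holds.

**Theorem 3.** *Let $m$ be large, $\rho\ge\varepsilon$, $\delta>0$, and $a_0=0$.*

*(a) With independent uniform histories, the game is efficient if $\delta<g(H)$. It is almost surely inefficient if $\delta>g(H)$.*

*(b) With real histories, the game is efficient if $\delta\le(1-\varepsilon)\delta_c$.*

*(c) With real histories and $\delta\ge(1+\varepsilon)\delta_c$, the game is inefficient in each of two cases:*

- *the strategies are Gaussian;*
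- *the strategies are binary, $s=2$, and $\delta\ge(2+\varepsilon)/\sqrt{\pi H}$.*

Part (b) follows from (3) and Propositions 1 and 2. The other parts are proved in the Appendix.

The threshold for real histories is therefore asymptotically $\delta_c$ for Gaussian strategies. The same is true for two binary strategies when $\rho$ stays below, and away from, $1/4$. For a typical initial history, real histories extend the efficient phase by a factor of at least $\sqrt2-o(1)$. In that case the origin of the histories is irrelevant to the leading order of $\sigma$ at small cutoffs, but it is relevant to the location of the transition.

For binary strategies there are finitely many kinds of agents, and $G$ takes finitely many values. With fixed ties and fixed $m$, the ratio $A/N$ thus converges to $G$ uniformly in the state as $N\to\infty$. For every $\delta$ outside a finite set, the binary statements of Theorem 3 therefore hold for the $N$-agent game with probability tending to one.

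## V. Conclusions

A small cutoff makes the whole-pool approach of [3] exact. Under the hypotheses of Theorem 1(a), a population of order $m2^m$ agents produces the same infinite sequence of outcomes as the pool of $2^{2^m}$ strategies. The alignment function (5) describes this trajectory and yields $\sigma$. The time average agrees with the ensemble average only when the initial history is asymptotically balanced.

Our results do not reach the symmetric game or the limit $m\to\infty$ at fixed $z$. Theorem 1(b) shows that at fixed $z$, and for these cutoffs, the sample does not follow the pool step by step. For two binary strategies and a typical initial history, we have located the end of the efficient phase only between $\sqrt2$ and $2$ times its random-history value.

## Appendix

### 1. The pool

Let $\Phi(a)=E\max_{i\le s}r_i\cdot a$. For every vector $b$,

$$\sum_kG(a,k)\,b(k)\le\Phi(b),\qquad\text{with equality when }b=a.\tag{A1}$$

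By symmetry, $G(a,k)=0$ when $a(k)=0$. If $a$ has $n$ entries equal to $\pm1$ and no other arrows, symmetry and (A1) give $G(a,k)=a(k)g(n)$. Here $n\,g(n)$ is the expected maximum of $s$ independent sums of $n$ fair signs. The central limit theorem, with the bound on second moments, gives $g(n)\sim\kappa/\sqrt n$.

Apply (A1) to the vector obtained from $a$ by exchanging two entries. This shows that $a(k)>a(k')$ implies $G(a,k)\ge G(a,k')$. Equal entries have equal $G$ by symmetry. Taking for $b$ the indicator of $n$ entries that are at least $a(k)$, we obtain

$$G(a,k)\le g(n)\quad\text{if at least }n\text{ entries of }a\text{ are }\ge a(k).\tag{A2}$$

In particular $g(n+1)\le g(n)$, which completes (3). These arguments also apply to Gaussian strategies.

For two binary strategies, put

$$S=\tfrac12\sum_{k'\ne k}a(k')\,[r_1(k')-r_2(k')].$$

The strategies disagree at $k$ with probability $1/2$. Hence, for $a(k)\ge0$,

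$$G(a,k)=\tfrac12P\big(-a(k)<S\le a(k)\big).\tag{A3}$$

We write $p_n=4^{1-n}\binom{2n-2}{n-1}$. This sequence is decreasing, and $p_n\sim(\pi n)^{-1/2}$.

We also need a bound on the number $\nu_t(k)$ of occurrences of $k$ before step $t$. For real histories,

$$|\nu_t(k)-t/H|\le m\,(\|a_t\|_\infty+1).\tag{A4}$$

Indeed, each edge leaving $k'$ has count $(\nu_t(k')\pm a_t(k'))/2$. So $\nu_t(k)$ differs from the mean of $\nu_t$ over the two predecessors of $k$ by at most $\|a_t\|_\infty+1$. After $m$ iterations this mean runs over all histories.

### 2. Proof of Proposition 2

(a) Consider the pairs of words that differ in one letter and have different values of $d$. By rotation invariance there are $(m+1)n^*$ such pairs. For each $u$, fix a rotation $w$ that attains the minimum in (5).

Changing one of the $d(u)$ missed positions to 1 lowers $d$. Changing a 1 of $u$ to 0 can raise $d$ only if $w$ has a 1 there, and there are $\ell-d(u)$ such positions. Counting the pairs from each end,

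$$\sum_ud(u)\le(m+1)\,n^*\le\sum_u\big(\ell-d(u)\big).$$

For uniform $u$, the variable $\ell/2-d(u)$ is a maximum of $m+1$ centred binomial variables $Y$. Each satisfies $Ee^{xY}\le e^{\ell x^2/8}$. The mean of their maximum is therefore at most $\sqrt{\ell\ln(m+1)/2}$. It follows that $n^*=(\rho+O(\eta))H$.

The differences of $\max(0,J-d)$ are at most those of $-d$. Hence $n_t\le n^*$ at the start of every excursion.

During an excursion, the change in $n_t=\sum_k a_t(k)$ is the number of outcomes 1 minus the number of outcomes 0. Apart from end effects, each outcome is a letter of $m+1$ consecutive edges. The edges of an excursion are distinct, so the change has absolute value at most

$$\frac1{m+1}\sum_u\big|2|u|-m-1\big|+2m\le\frac{2H}{\sqrt{m+1}}+2m .$$

This proves (a).

(b) Give the necklace of $u$ the height $-d(u)-|u|/2$. Exactly two necklaces pass through a vertex $k$, namely those of $k0$ and $k1$, and each passes once. By (4) and (7), the first exit from $k$ in a period is along the lower one.

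Define the *tour* of a necklace $X$ from one of its vertices recursively. Go once around $X$. Before leaving each vertex, inspect the other necklace through it. If that necklace is lower than $X$ and has not been entered, first make its tour from that vertex.

Unfinished tours have strictly decreasing heights. A lower necklace that has been entered is therefore already finished. Thus no edge is repeated, and at each vertex the lower exit is used first. The tour of the necklace of $k_00$ from $k_0$ consequently obeys (4). It ends at the second return to $k_0$, so it is one period.

We have $\chi_t\ne\chi_{t-m-1}$ exactly when the walk changes necklace. This happens at the beginning and at the end of each inner tour, hence $2(Z-1)$ times, where $Z$ is the number of necklaces. Since $Z\sim2H/(m+1)$, (b) follows. ∎

### 3. Proof of Theorem 2

Let $a\in\{0,\pm1\}^H$ have $n$ arrows, and let $a(k)=1$. Suppose that every undecided agent bids $-1$. The mean bid is then still $\frac12P(S=0)=p_n/2$. This is the excess of decided over undecided agents found in [3,4]. For large $m$,

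$$p_n/2\ \ge\ p_H/2\ \ge\ \delta+c(\lambda)H^{-1/2},\qquad c(\lambda)>0 .$$

The case $a(k)=-1$ is symmetric.

Let $\bar A$ be the mean of $A$ over the tie-breaking, given the strategies and the state. Apply Hoeffding's inequality to the $H3^H$ states. If $C(\lambda)$ is large, both of the following hold with probability $1-o(1)$:

- Whenever $a(k)=\pm1$, the outcome restores $a(k)=0$, however ties are broken.
- Whenever $a(k)=0$, we have $\bar A\le\delta N/2$.

Fix such strategies. The game is then a finite Markov chain, so (1) exists almost surely.

Call an outcome 0 with $a(k)=0$ a *slip*. Given the past, a slip has probability at most $e^{-\delta^2N/8}\le e^{-H}$. Almost surely, slips have upper density at most $e^{-H}$.

Consider a stretch of time without slips. By (A4), every history occurs within $O(mH)$ steps. After that, $a\in\{0,1\}^H$ and (4) holds. Within another $O(mH)$ steps the history $k_0$ occurs with $a(k_0)=0$.

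At that moment $f_t-f_t(k_00)$ is an admissible $f_0$ in Proposition 1. By Lemma 1 it is at most $m+1$. After $2m+1$ further excursions, (6) therefore equals $J-d$, and the game is back on the cycle of Sec. II. So all but a fraction $O(mHe^{-H})$ of the steps belong to complete periods of that cycle.

As in Theorem 1, the average of $(\bar A-NG)^2$ over the cycle is at most $N\sqrt{\ln H}$ with probability $1-o(1)$. The conditional variance of $A_t$ is at most $N$. By the strong law for bounded martingale differences, the time average of $(A_t-\bar A_t)^2$ is at most $N$. Steps outside complete periods contribute $O(N^2mHe^{-H})$. All these errors are negligible compared with (9). ∎

### 4. Proof of Theorem 3

An entry equal to 0 yields the outcome 1, so $a_t\ge0$ at all times. Let $\mu_t=\min_ka_t(k)$. If $\delta>g(H)$, then (A2) shows that minimal entries yield the outcome 1. Hence $\mu_t$ is nondecreasing.

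(a) If $\delta<g(H)$, the rule (4) holds forever and $a_t$ is bounded. Suppose that $\delta>g(H)$. From any state, the next histories list the minimal entries, once each, with probability at least $H^{-H}$. This raises $\mu$. Thus $\mu_t$ grows linearly, almost surely.

(c) By Proposition 2, $\delta>g(n^*)\ge g(H)$. Suppose that the trajectory is efficient. By (A4), for each fixed $\beta>0$, every history occurs $(\beta/H+o(1))t$ times between steps $t$ and $(1+\beta)t$.

We will find $\gamma>0$ such that, for all large $t$,

$$\mu_t\ge1,\quad\text{and from time }t\text{ on, every entry }\le\lceil(1+\gamma)\mu_t\rceil\text{ yields the outcome 1}.\tag{A5}$$

Since $\mu_t=o(t)$, this implies $\mu_{\lfloor(1+\beta)t\rfloor}\ge(1+\gamma)\mu_t$ for all large $t$. Taking $\beta<\gamma$ and iterating contradicts $\mu_t\le t$. It remains to prove (A5).

*Binary strategies.* Let $n_c\le n^*$ be the least $n$ with $g(n)<\delta$. The game follows (4) until it has $n_c$ arrows, and by Sec. II this does happen. By (A2), from then on every entry $\le1$ yields the outcome 1. Since all histories recur, eventually $\mu_t\ge1$.

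Now let all entries be at least $\mu\ge1$. The variable $S$ in (A3) is a sum of $2H-2$ independent signs with coefficients at least $\mu/2$. By the Littlewood–Offord theorem of Erdős [18], such a sum lies in a given half-open interval of length $\mu$ with probability at most $p_H$. For $a(k)\le2\mu$, Eq. (A3) gives $G(a,k)\le2p_H<\delta$. This is (A5) with $\gamma=1$.

*Gaussian strategies.* If all entries are at least $\mu$, every entry smaller than $\mu\delta\sqrt H/\kappa$ yields the outcome 1. Since $\delta\sqrt H/\kappa>1$, (A5) follows once we show that $\mu_t\to\infty$.

Let $M_t$ be the largest value taken by any entry up to time $t$. We claim that entries smaller than $M_t$ yield the outcome 1. Let $a^\circ$ be the vector just before this record rises from $M$ to $M+1$. If $M=0$ the claim is clear. Otherwise $\kappa M<\delta\|a^\circ\|_2$. As long as $a\ge a^\circ$ entrywise, all entries $\le M$ therefore yield the outcome 1. Since $a^\circ\le M$, this in turn preserves $a\ge a^\circ$, and the claim follows.

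All histories recur, so $M_t\to\infty$ implies $\mu_t\to\infty$. Suppose instead that $M_t$ settles at $M$. Then eventually $a\in\{M-1,M\}^H$, and the counts $f_t(u)-(M-1)|u|$ evolve according to (4). The function $|u|$ is a circulation. After subtracting a constant, Proposition 1 therefore applies from any time at which the history is $k_0$ and $a(k_0)=M-1$.

It follows that at some later time $n^*$ entries equal $M$. By (A2), every entry then yields the outcome 1, and this persists until the record $M$ is exceeded. This contradiction shows that $\mu_t\to\infty$. ∎
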